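# Intervening inside the clusters: a causal calculus for arbitrary sets of variables in cyclic Cluster-DAGs, with matching complexity bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Cluster-DAG (C-DAG) records which groups of variables are causally linked and leaves the acyclic diagram on the variables unspecified. For C-DAGs with cycles, Yvernes et al. (2025) gave a sound and atomically complete causal calculus for queries made of whole clusters, and left interventions on individual variables open. We give a sound and atomically complete calculus for arbitrary sets of variables, and we determine the cost of applying it. Acyclicity of the hidden diagram matters only through the relative order of $k$ *tight* variables, which can be read from the C-DAG $\mathcal G^C$ and the query. Each rule can be checked in time $O((k+1)|\mathcal G^C|)+8^k(k+1)^{O(1)}$. This is linear whenever no cluster of size one lies on a directed cycle. In general, checking a rule is coNP-complete, already with two clusters of size one and all others of size two. Under the Exponential Time Hypothesis, the single-exponential dependence on $k$ is optimal.

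---

The do-calculus (Pearl, 1995) rewrites interventional distributions by three rules, each licensed by a d-separation in the causal diagram. An analyst with many variables seldom knows this diagram. It is often easier to say which groups of variables act on which, and to ask for the rewritings that are valid in every diagram consistent with this knowledge.

Anand et al. (2023) answered this question when the graph on the groups is acyclic. Ferreira and Assaad (2025) allowed cycles. They proved that Pearl's rules, read directly on the cluster graph, are atomically complete if every cluster of size one is alone in its strongly connected component. Both works concern whole clusters. Effects of individual variables have been studied for summaries of time series (Assaad et al., 2024), where time supplies an order that a general cluster lacks.

The closest work is that of Yvernes et al. (2025), whose Theorems 2 and 3 give a sound and atomically complete calculus for every C-DAG with known cluster sizes. Two questions remain. First, all four sets in a rule must be unions of clusters. One can thus intervene on a whole economic sector but not on one of its firms, and the authors list the latter case as future work. Second, their criterion searches for a subgraph subject to a global acyclicity constraint. They show that three variables per cluster suffice, but give no bound on the time of the search.

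We answer both questions. Our criterion looks for a connecting walk in a graph with at most four vertices per cluster. The walk may contain directed cycles, and only its directed stretches between tight variables are constrained. The main step is to show that any such walk can be rebuilt inside a compatible acyclic diagram, using only the variables that the clusters really have.

Our results are the following.

1. We give a calculus for arbitrary sets of variables in arbitrary C-DAGs, and prove it sound and atomically complete. When a rule does not apply, its equality is false in some compatible model.
2. We check each rule in time $O((k+1)|\mathcal G^C|)+8^k(k+1)^{O(1)}$.
3. For cluster queries, we show that Pearl's rules on the cluster graph remain atomically complete with one cluster of size one in each strongly connected component.
4. With two such clusters, we prove that checking a rule is coNP-complete. Under the Exponential Time Hypothesis, it cannot be done in time $2^{o(k)}|\mathcal G^C|^{O(1)}$.

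Section 1 fixes notation, Section 2 states the calculus, and Section 3 studies its cost. Section 4 relates the results to earlier ones, and Section 5 concludes. The proofs are in Appendix B.

## 1 Preliminaries

**Graphs.** A mixed graph has directed edges $u\to v$ and bidirected edges $u\leftrightarrow v$, possibly with loops. An ADMG is a mixed graph with no loop and no directed cycle. Each end of an edge carries a *mark*, either a head or a tail.

A walk $(v_0,\dots,v_n)$ specifies the edges it traverses and may repeat vertices. We call position $j$ a *visit* to $v_j$. Its *entry* and *exit* are the marks at $v_j$ of the preceding and following edges, and it is a *collider* if both are heads. A walk is *open* given $\mathcal S$ if its interior colliders are exactly its interior visits to $\mathcal S$. Two sets are *d-separated* by $\mathcal S$ if no walk between them is open given $\mathcal S$. In an ADMG this agrees with the usual definition by paths (Shachter, 1998; Koster, 2002). The graph $\mathcal G_{\overline{\mathcal A}\underline{\mathcal B}}$ omits the edges with a head in $\mathcal A$ or a tail in $\mathcal B$.

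**Structural causal models.** We consider acyclic structural causal models (SCMs) with positive densities on a set $\mathcal V^m$ of variables. A *query* consists of pairwise disjoint sets $\mathcal W,\mathcal X,\mathcal Y,\mathcal Z\subseteq\mathcal V^m$, with $\mathcal X$ and $\mathcal Y$ nonempty. For an ADMG $\mathcal G$, let $\mathcal X(\mathcal Z)$ be the set of elements of $\mathcal X$ that are not ancestors of $\mathcal Z$ in $\mathcal G_{\overline{\mathcal W}}$.

| Rule | Equality | Graph |
|---|---|---|
| R1 | $P(\mathbf y\mid do(\mathbf w),\mathbf x,\mathbf z)=P(\mathbf y\mid do(\mathbf w),\mathbf z)$ | $\mathcal G_{\overline{\mathcal W}}$ |
| R2 | $P(\mathbf y\mid do(\mathbf w),do(\mathbf x),\mathbf z)=P(\mathbf y\mid do(\mathbf w),\mathbf x,\mathbf z)$ | $\mathcal G_{\overline{\mathcal W}\underline{\mathcal X}}$ |
| R3 | $P(\mathbf y\mid do(\mathbf w),do(\mathbf x),\mathbf z)=P(\mathbf y\mid do(\mathbf w),\mathbf z)$ | $\mathcal G_{\overline{\mathcal W\cup\mathcal X(\mathcal Z)}}$ |

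A rule *holds in* $\mathcal G$ if $\mathcal W\cup\mathcal Z$ d-separates $\mathcal X$ and $\mathcal Y$ in the graph of its row, and *fails* otherwise. If it holds, its equality is true in every SCM with diagram $\mathcal G$ (Pearl, 1995).

**Cluster-DAGs.** The variables are partitioned into clusters, and $[v]$ denotes the cluster of $v$. A cluster is a *singleton*, a *pair* or *large* according as its size is one, two or at least three. Singletons and pairs are *small*.

**Definition 1 (C-DAG; Yvernes et al., 2025).** Let $\mathcal G^C$ be a mixed graph on the clusters. An ADMG on $\mathcal V^m$ is *compatible* with $\mathcal G^C$ if $v\mapsto[v]$ maps its edges onto the edges of $\mathcal G^C$, loops included. We call $\mathcal G^C$ a *C-DAG* if it has a compatible ADMG.

An SCM is compatible if its diagram is. A *block* is a strongly connected component of the directed part of $\mathcal G^C$. We write $|\mathcal G^C|$ for the number of clusters and edges. A *cluster query* is a query whose four sets are unions of clusters.

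## 2 A Causal Calculus for Arbitrary Sets of Variables

Yvernes et al. (2025) number the variables of each cluster in topological order. After this relabelling, one canonical graph can be added to every compatible graph. The relabelling preserves cluster queries, but it changes other queries.

**Example 1.** Let $A=\{x,y\}$ and $S=\{s\}$, with $A\rightleftarrows S$. The compatible graphs are $x\to s\to y$ and $y\to s\to x$. They differ only by a relabelling of $A$, yet they disagree on whether $x$ affects $y$.

We first express the failure of a rule by a walk, then define the graph in which we look for it, and then state the calculus.

### 2.1 Witnesses

Fix a query and $i\in\{2,3\}$. Put $\mathcal K=\mathcal Z\cup\mathcal X$ if $i=2$, and $\mathcal K=\mathcal Z$ if $i=3$. A variable is *free* if it is outside $\mathcal W\cup\mathcal K$.

**Definition 2 (Witness).** Take a walk from $\mathcal X$ to $\mathcal Y$ that avoids $\mathcal W$. Declare the entry of its first visit to be a head, and the exit of its last visit to be a tail. The walk is an *$i$-witness* if its colliders are exactly its visits to $\mathcal K$.

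The initial head stands for the edge from an intervention vertex (Pearl, 1995; Dawid, 2002). The next proposition is essentially known. For its statement on R1, see Huang and Valtorta (2006) and Tikka (2026, Proposition 5.2).

**Proposition 1.** In any mixed graph and for $i\in\{2,3\}$, rule R$i$ fails if and only if there is an $i$-witness. Rule R1 fails if and only if R2 or R3 fails.

### 2.2 Associated graphs

**Definition 3 (Tight variables).** A block is *rigid* if it contains

- at least two singletons, or
- a singleton and a pair that has exactly one variable in $\mathcal X$.

Other blocks are *loose*. A variable is *tight* if its block is rigid and it either belongs to a small cluster or is the only free variable of its cluster. We write $\mathcal T$ for the set of tight variables and $k=|\mathcal T|$.

**Definition 4 (Feasible order).** A linear order $\prec$ on $\mathcal T$ is *feasible* if $\min A\prec\max B$ for every edge $A\to B$ between distinct small clusters that lie in rigid blocks.

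The *role* of a variable is the set among $\mathcal W,\mathcal X,\mathcal Y,\mathcal Z$ that contains it, or "none". A *class* is a maximal nonempty set of non-tight variables with the same cluster and the same role.

**Definition 5 (Query graph).** The vertices of $\mathcal Q_i$ are the tight variables and the classes, except those with role $\mathcal W$. Each inherits its cluster and role. For vertices $p,q$, possibly equal, $\mathcal Q_i$ has the edge $p\to q$ if $[p]\to[q]$, and the edge $p\leftrightarrow q$ if $[p]\leftrightarrow[q]$.

A walk in $\mathcal Q_i$ *respects* $\prec$ if $t\prec t'$ whenever a subwalk of positive length, read forwards or backwards, is directed from a tight variable $t$ to a tight variable $t'$. A witness is *feasible* if it respects some feasible order.

The following proposition is the core of the paper.

**Proposition 2 (Realization).** For $i\in\{2,3\}$, some compatible graph has an $i$-witness if and only if $\mathcal Q_i$ has a feasible $i$-witness.

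### 2.3 Calculus

**Theorem 1 (Calculus).** Let $\mathcal G^C$ be any C-DAG and let $\mathcal W,\mathcal X,\mathcal Y,\mathcal Z$ be any query, not necessarily a cluster query. In every compatible SCM:

- the equality of R2 is true if $\mathcal Q_2$ has no feasible 2-witness;
- the equality of R3 is true if $\mathcal Q_3$ has no feasible 3-witness;
- the equality of R1 is true if both conditions are met.

In each case the rule holds in every compatible graph.

**Theorem 2 (Atomic completeness).** If the condition of Theorem 1 for a rule is not met, then the rule fails in some compatible graph. Moreover, its equality is false in some compatible linear Gaussian SCM.

**Example 2.** In Example 1, take $\mathcal X=\{x\}$, $\mathcal Y=\{y\}$, $\mathcal Z=\{s\}$ and $\mathcal W=\emptyset$. All three variables are tight, and the feasible orders are $x\prec s\prec y$ and $y\prec s\prec x$. Every 3-witness begins with $x\to s$ and ends with $s\leftarrow y$, so none is feasible. Hence $P(y\mid do(x),s)=P(y\mid s)$.

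If $A$ has a third variable $u$, the block is loose and the witness $x\to s\leftarrow y$ is feasible. Adding $s\to u$ to it gives a compatible graph in which R3 fails.

When $k=0$, every witness is feasible. This gives the following.

**Corollary 1.**

1. If no singleton lies on a directed cycle, then $k=0$ for every query. For $i\in\{2,3\}$, rule R$i$ then holds in all compatible graphs if and only if $\mathcal Q_i$ has no $i$-witness.
2. If each block contains at most one singleton, then $k=0$ for every cluster query. For such queries, a rule holds in all compatible graphs if and only if it holds in $\mathcal G^C$ itself.

## 3 Computational efficiency: single-exponential in the number of tight variables

The input is $\mathcal G^C$, with the number of variables of each role in each cluster. For R1, let $k$ be the larger of its values for R2 and R3. Trying every order would cost a factor $k!$. We avoid this by encoding the existence of a witness as a nonnegative determinant, and summing the determinants over all feasible orders at once.

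**Theorem 3 (Upper bound).** Each condition of Theorem 1 can be decided deterministically in time
$$O\big((k+1)|\mathcal G^C|\big)+8^k(k+1)^{O(1)}.$$
In particular, the time is linear in both cases of Corollary 1.

The second case of Corollary 1 allows one singleton per block. A second singleton makes the problem hard.

**Theorem 4 (Two singletons are hard).** For each of R1, R2 and R3, deciding whether the rule holds in every compatible graph is coNP-complete. Hardness holds for cluster queries with $\mathcal W=\emptyset$, on C-DAGs without loops or bidirected edges in which two clusters are singletons and all others are pairs. Unless the Exponential Time Hypothesis fails, no algorithm decides these instances in time $2^{o(k)}|\mathcal G^C|^{O(1)}$.

The difficulty is not specific to the do-calculus. Call an effect *identifiable from* $\mathcal G^C$ if it is the same in any two compatible SCMs with the same observational distribution.

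**Corollary 2.** Deciding whether the effect of one singleton on another is identifiable from a C-DAG is coNP-hard. Unless $\mathrm{NP}=\mathrm{coNP}$, no sound proof system with polynomial-time verification has polynomial-size proofs for all identifiable effects.

## 4 Discussion

**On d-separation.** Rule R1 with $\mathcal W=\emptyset$ decides whether a d-separation between arbitrary sets of variables holds in all compatible graphs. Theorems 3 and 4 apply to this problem as well.

**Recovering the results on cluster queries.** For a cluster query, the tight variables are those of the small clusters in blocks with at least two singletons. Our criterion then accepts the same rule applications as that of Yvernes et al. (2025), since both are exact. It does not distinguish between sizes of three or more, which recovers their reduction to three variables per cluster. Theorem 4 shows that this reduction does not lead to a polynomial algorithm unless $\mathrm P=\mathrm{NP}$.

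Corollary 1 extends the atomic completeness theorem of Ferreira and Assaad (2025) in two ways. Its first part allows arbitrary queries under their assumption on sizes. Its second part weakens that assumption for cluster queries.

**Partly known clusters.** The criterion uses three facts about a cluster: which roles occur in it, whether it is a singleton, a pair or large, and whether it has exactly one free variable. Its exact size is not needed.

## 5 Conclusion

We have given a sound and atomically complete calculus for arbitrary sets of variables in C-DAGs with cycles. Its cost is single-exponential in the number of tight variables, which is optimal under the Exponential Time Hypothesis up to the base of the exponential.

Our completeness results concern single applications of a rule. We do not claim that every identifiable effect can be derived by a sequence of them. We also do not know the best base in Theorem 3.

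## References

Anand, T. V., Ribeiro, A. H., Tian, J., and Bareinboim, E. (2023). Causal effect identification in cluster DAGs. *AAAI*.

Assaad, C. K., Devijver, E., Gaussier, E., Gössler, G., and Meynaoui, A. (2024). Identifiability of total effects from abstractions of time series causal graphs. *UAI*.

Bodlaender, H. L., Cygan, M., Kratsch, S., and Nederlof, J. (2015). Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Information and Computation*, 243.

Brand, C., Dell, H., and Husfeldt, T. (2018). Extensor-coding. *STOC*.

Dawid, A. P. (2002). Influence diagrams for causal modelling and inference. *International Statistical Review*, 70.

Ferreira, S. and Assaad, C. K. (2025). Identifying macro causal effects in a C-DMG over ADMGs. arXiv:2504.01551.

Gabow, H. N., Maheshwari, S. N., and Osterweil, L. J. (1976). On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering*, SE-2.

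Held, M. and Karp, R. M. (1962). A dynamic programming approach to sequencing problems. *Journal of SIAM*, 10.

Huang, Y. and Valtorta, M. (2006). Pearl's calculus of intervention is complete. *UAI*.

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63.

Koster, J. T. A. (2002). Marginalizing and conditioning in graphical models. *Bernoulli*, 8.

Kováč, J. (2011). Complexity of the path avoiding forbidden pairs problem revisited. arXiv:1111.3996.

Pearl, J. (1995). Causal diagrams for empirical research. *Biometrika*, 82.

Shachter, R. D. (1998). Bayes-Ball: the rational pastime. *UAI*.

Shpitser, I. and Pearl, J. (2006). Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*.

Spirtes, P., Glymour, C., and Scheines, R. (2000). *Causation, Prediction, and Search*, 2nd edition. MIT Press.

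Tikka, S. (2026). Validating identifying functionals across causal diagrams. arXiv:2612.07232.

Yvernes, C., Devijver, E., Ribeiro, A. H., Clausel, M., and Gaussier, E. (2025). Relaxing partition admissibility in Cluster-DAGs: a causal calculus with arbitrary variable clustering. *NeurIPS*. arXiv:2511.01396.

## A Glossary of Notations

- $[v]$: the cluster of $v$.
- $\mathcal K$: the set $\mathcal Z\cup\mathcal X$ for R2, and $\mathcal Z$ for R3.
- Free: outside $\mathcal W\cup\mathcal K$.
- Block: a strongly connected component of $\mathcal G^C$, rigid or loose (Definition 3).
- $\mathcal T$, $k$: the tight variables and their number (Definition 3).
- $\prec$: a linear order on $\mathcal T$ (Definition 4).
- $\mathcal Q_i$: the query graph (Definition 5).

## B Technical Appendices

**Terminology on walks.** To *splice* visits $a\le b$ of a witness at a vertex $p\notin\mathcal W$ is to replace visits $a,\dots,b$ by one visit to $p$, with the entry of $a$ and the exit of $b$. The result is a witness provided that:

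- the required edges exist;
- $p\in\mathcal K$ exactly when both marks are heads;
- $p\in\mathcal X$ if $a=0$, and $p\in\mathcal Y$ if $b=n$.

We speak of *restarting* when $a=0$ and of *stopping* when $b=n$.

Suppose we leave a visit of a witness along an edge directed away from it, and keep following the walk in that direction. A free vertex reached through a head is left through a tail. The edges therefore stay directed onward until we reach a collider or the last visit. We call this stretch a *descent*. A descent that runs backwards ends at a collider, because the entry of visit $0$ is a head.

### B.1 Proof of Proposition 1

In all three mutilated graphs, no vertex of $\mathcal W$ can be a collider. Open walks therefore avoid $\mathcal W$, and we may delete it.

*Rule 2.* In $\mathcal G_{\underline{\mathcal X}}$, every mark at $\mathcal X$ is a head. A walk from $\mathcal X$ to $\mathcal Y$ that is open there given $\mathcal Z$ starts with a head and has no interior visit to $\mathcal X$. It is thus a 2-witness. Conversely, restart a 2-witness at its last visit to $\mathcal X$. The result has no tail at $\mathcal X$ and is open given $\mathcal Z$.

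*Rule 3.* Take a walk from $\mathcal X$ to $\mathcal Y$ that is open given $\mathcal Z$ in $\mathcal G_{\overline{\mathcal X(\mathcal Z)}}$. If it starts with a tail, it is a 3-witness. Otherwise $v_0\notin\mathcal X(\mathcal Z)$. Prefixing a round trip along a shortest directed path from $v_0$ to $\mathcal Z$ then gives a 3-witness.

Conversely, take a shortest 3-witness. A visit $j>0$ to $\mathcal X$ has a head as exit, since otherwise we could restart there. Its entry is therefore a tail, and the backward descent from it ends in $\mathcal Z$. Hence $v_j\notin\mathcal X(\mathcal Z)$. No edge of the witness has a head in $\mathcal X(\mathcal Z)$, so R3 fails.

*Rule 1.* A shortest open walk from $\mathcal X$ to $\mathcal Y$ has no interior visit to $\mathcal X$. It is a 2-witness or a 3-witness, according to its first mark. Conversely, we have just seen that either kind of witness yields a walk that is open given $\mathcal Z$. ∎

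### B.2 Two basic lemmas

For a linear order $<$ on $\mathcal V^m$, let $\mathcal G_<$ have the edge $u\to v$ whenever $[u]\to[v]$ and $u<v$, and the edge $u\leftrightarrow v$ whenever $[u]\leftrightarrow[v]$ and $u\ne v$.

**Lemma 1.** The graph $\mathcal G_<$ is compatible if
$$\min A<\max B\quad\text{for every edge }A\to B\text{ with }A\neq B.\tag{1}$$
Conversely, every topological order of a compatible graph satisfies (1).

*Proof.* The graph $\mathcal G_<$ is an ADMG, and its edges map to edges of $\mathcal G^C$. By (1), it realizes every directed edge between distinct clusters. It also realizes all other edges, because a cluster with a loop has at least two variables. For the converse, an edge from $u\in A$ to $v\in B$ gives $\min A\le u<v\le\max B$. ∎

**Lemma 2.** Let $\omega$ be a shortest witness in a mixed graph.

1. If $a<b$ are visits to the same vertex, then this vertex is free, the entry and exit of $a$ are (head, tail), and those of $b$ are (tail, head).
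2. The walk $\omega$ uses no loop, and its directed edges form no directed cycle.

*Proof.* In every case other than the one described in part 1, we could splice $a$ and $b$ at their common vertex and shorten $\omega$. This proves part 1. It follows that no vertex is visited three times. No loop is used either, since it would have two tails.

Delete $\mathcal W$, and let $d(v)$ be the length of a shortest directed path from $v$ to $\mathcal K$. Suppose that $v$ is visited at $a<b$. The forward descent from $a$ and the backward descent from $b$ end at the first and the last collider between $a$ and $b$. Each has length at least $d(v)$. On the other hand, $b-a\le 2d(v)$, because the subwalk from $a$ to $b$ could be replaced by a round trip along a shortest path to $\mathcal K$. So this subwalk consists of two descents of length $d(v)$, and $d$ decreases along each of their edges.

Let $\mathcal U$ be the set of vertices on all such subwalks. We claim that every directed edge of $\omega$ leaving a vertex $u\in\mathcal U$ ends in $\mathcal U$ and decreases $d$. If $u$ is visited twice, its outgoing edges begin its own two descents. If $u$ is visited once, its visit is interior to one of the subwalks, and its outgoing edge, if any, lies on a descent. This proves the claim, so no directed cycle meets $\mathcal U$.

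The remaining vertices are visited once. The edges of $\omega$ between them join consecutive positions, so they form no cycle. ∎

### B.3 Proof of Proposition 2

Suppose that a compatible graph has a witness. Restrict one of its topological orders to $\mathcal T$. The restriction is feasible by Lemma 1. Replacing each non-tight variable of the witness by its class gives a witness in $\mathcal Q_i$ that respects this order.

Conversely, let a witness in $\mathcal Q_i$ respect a feasible order $t_1\prec\dots\prec t_k$. We construct an order $<$ satisfying (1) such that $\mathcal G_<$ has a witness.

**Step 1: unroll the rigid blocks.** Define a graph $\mathcal D$ from $\mathcal Q_i$, with a height $h$ on its vertices, as follows.

- The tight variable $t_j$ has height $j$.
- A free class in a rigid block is replaced by $k+1$ copies, of heights $\frac12,\frac32,\dots,k+\frac12$.
- A class in $\mathcal K$ in a rigid block has height $k+1$.
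- A class in a loose block has height $0$.

Put $p\leftrightarrow q$ whenever $[p]\leftrightarrow[q]$. Put $p\to q$ whenever $[p]\to[q]$ and either the blocks differ or $h(p)\le h(q)$. Loops are allowed. Vertices with the same cluster and height then have the same neighbours through each type of edge. We call them *twins*.

The witness lifts to $\mathcal D$. At a visit to a free class of a rigid block, use the copy of height $j+\frac12$, where $j$ is the largest index such that a directed subwalk leads from $t_j$ to this visit. Take $j=0$ if there is none.

To check the lift, consider an edge $p\to q$ of the walk inside a rigid block. Note that $p$ is free.

- If $q$ is a class in $\mathcal K$, it has the largest height.
- If $q$ is a copy of a free class, every directed subwalk leading to this visit of $p$ extends to $q$. This includes the subwalk of length zero when $p$ is tight. So $h(p)\le h(q)$.
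- If $q$ is tight, the same extension shows that every tight variable at the origin of such a subwalk precedes $q$ in $\prec$. So $h(p)<h(q)$.

Hence $\mathcal D$ has a witness.

**Step 2: shorten.** Let $\omega=(v_0,\dots,v_n)$ be a shortest witness in $\mathcal D$. It has three properties.

*(a) In a cluster $B$ of a loose block, all visits other than visit $0$ use the same vertex.*

Suppose that visits $1\le a<b$ use distinct vertices of $B$. All vertices of $B$ are twins. If one had role $\mathcal Y$, we could stop at visit $a$. So none has, and $b<n$.

If the entry of $a$ and the exit of $b$ are not both heads, one of $v_a,v_b$ is free, and we splice at it. If both marks are heads and one of $v_a,v_b$ is in $\mathcal K$, we splice at that one. Otherwise $v_a$ and $v_b$ are distinct free classes, so one of them has role $\mathcal X$. The exit of $a$ is then a tail, and we restart from that class at visit $a$. Each case shortens $\omega$, a contradiction.

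*(b) A large cluster of a rigid block has at most one visit to $\mathcal K$.*

Its vertices in $\mathcal K$ are twins, so two such visits could be spliced at the vertex of the first.

*(c) If a large cluster of a rigid block has at least two free variables and meets $\mathcal Y$, its free vertices occur only at visits $0$ and $n$.*

Each of them has a twin with role $\mathcal Y$, at which we could stop.

**Step 3: order the vertices.** We order the vertices of $\omega$ together with all tight variables, including those in $\mathcal W$. List the blocks in topological order. Inside a block, sort by height, and break ties by a topological order of the directed edges of $\omega$, which exists by Lemma 2. If $v_0$ is a free vertex of a cluster as in (c), its only edge in $\omega$ is $v_0\to v_1$, and we move it to the front of its block.

From now on we no longer require $\omega$ to lie in $\mathcal D$ or to be shortest. We maintain the following invariant.

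> The walk $\omega$ is a witness. Each of its edges joins distinct vertices and maps to an edge of $\mathcal G^C$. Its directed edges go forward in the order. The tight variables of each block are ordered by $\prec$.

**Step 4: compress the large clusters.** Here we move tails to an early vertex and heads to a late one, and join the two through a common child. This device is adapted from the proof of Theorem 4 of Yvernes et al. (2025).

Treat in turn each large cluster $B$ of a rigid block that has at least two free variables, does not meet $\mathcal Y$, and has a free vertex on $\omega$. Let $a\le b$ be the first and last visits to free vertices of $B$. Note that $b<n$. Among the free vertices of $B$ on $\omega$, let $m$ be the latest in the order. Create a new free vertex $f$ of $B$, at the very front of its block. Put
$$p=\begin{cases}m&\text{if the entry of }a\text{ is a head},\\ f&\text{otherwise,}\end{cases}\qquad q=\begin{cases}m&\text{if the exit of }b\text{ is a head},\\ f&\text{otherwise.}\end{cases}$$

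Choose a visit to $m$. It is neither a collider nor the last visit, so it has an outgoing edge $m\to c$. Follow the descent that begins with this edge. Its vertices after $m$ are later than $m$, so none is a free vertex of $B$. There are two cases.

- The descent ends at a collider $z$. Replace visits $a,\dots,b$ by
$$p\to c\to\dots\to z\leftarrow\dots\leftarrow c\leftarrow q,$$
which runs along the descent and back. Possibly $c=z$.
- The descent ends at visit $n$. Then the chosen visit is $b$, and $c=v_{b+1}$. Replace visits $a,\dots,b$ by one visit to $p$, followed by the edge $p\to c$.

In both cases we keep the entry of $a$ and the exit of $b$. If $a=0$, then $p=m$ and $B$ has a free variable in $\mathcal X$. In that event we give $m$ the role $\mathcal X$.

The visits to $p$ and $q$ are not colliders, so the new walk is a witness. Each new edge arises from an old one by moving a head to $m$ or a tail to $f$, and its other end is not a free vertex of $B$. The invariant is therefore preserved. The walk now uses no free vertex of $B$ except $f$ and $m$, and it uses no new vertex of any other cluster.

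**Step 5: return to the variables.** Discard the non-tight vertices that $\omega$ no longer uses. The order on a rigid block splits into three consecutive zones:

- the *front* holds the vertices placed there in Steps 3 and 4;
- the *back* holds the classes in $\mathcal K$;
- the *middle* holds the rest, including all tight variables.

By (b), (c) and Step 4, a large cluster of a rigid block has at most one vertex in each zone. It has two free vertices only if it has at least two free variables.

We now identify the vertices with distinct variables. A tight variable stands for itself. A class in $\mathcal K$ or in a loose block is identified with one of its members. The remaining vertices are free, with at most two in a cluster. We identify them with distinct free variables of their cluster, so that the walk starts in $\mathcal X$ and ends in $\mathcal Y$.

It remains to insert the other variables so that (1) holds. Edges between distinct blocks satisfy it automatically.

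*Rigid blocks.* A large cluster has at least three variables. We can therefore use its unplaced variables to give it one variable in the front and one in the back. Put all other variables in the middle. Then (1) holds for every edge of the block with a large endpoint. For an edge between small clusters, it holds because $\prec$ is feasible.

*Loose blocks.* By (a), each cluster has at most one placed variable, except that $[v_0]$ may have two. So every cluster other than a singleton has an unplaced variable, with one possible exception: $[v_0]$ may be a pair with both variables placed. These come from distinct classes, so exactly one is in $\mathcal X$. Since the block is loose, it then has no singleton.

Choose a *pivot* in the order of the block. If the block has a singleton, the pivot is its variable, which we insert if necessary. If it has an exceptional pair, the pivot is a point between its two variables. Otherwise it is any point. For every other cluster, put unplaced variables at the ends of the block so that the cluster has a variable on each side of the pivot. Insert the remaining variables anywhere in the block. For distinct clusters $A,B$ of the block, we have $\min A\le\text{pivot}\le\max B$, with at most one equality. So (1) holds.

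By Lemma 1, $\mathcal G_<$ is compatible. By the invariant, it contains $\omega$. ∎

### B.4 Proofs of the Calculus

Propositions 1 and 2 show that the condition for a rule is met exactly when the rule holds in every compatible graph. With the soundness of Pearl's rules, this proves Theorem 1 and the first sentence of Theorem 2.

In both cases of Corollary 1, all blocks are loose, so $k=0$. In the second case, $\mathcal Q_i$ is $\mathcal G^C$ with $\mathcal W$ deleted, and we apply Proposition 1 to $\mathcal G^C$.

For the second sentence of Theorem 2, let the rule fail in a compatible graph $\mathcal G$. Consider the linear Gaussian SCMs on $\mathcal G$, with one latent parent for each bidirected edge and with independent noises of positive variance. We use a standard fact: two sets that are d-connected given a third are conditionally dependent given it for some values of the parameters (Spirtes et al., 2000).

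The conditional means on both sides of a rule are linear in $\mathbf w,\mathbf x,\mathbf z$, with coefficients that are continuous in the parameters. It thus suffices to make the two means differ in a model on a subgraph of $\mathcal G$, since a small perturbation then restores the missing edges. In each subgraph below, $\mathcal W$ is isolated.

*Rule 1.* Keep the edges of an open walk from $\mathcal X$ to $\mathcal Y$. For suitable parameters, the left side depends on $\mathbf x$. The right side does not.

*Rule 2.* Keep the edges of a shortest 2-witness. It visits $\mathcal X$ only at its start and is open given $\mathcal Z$. Since $\mathcal X$ has no children, the left side does not depend on $\mathbf x$. For suitable parameters, the right side does.

*Rule 3.* Take a shortest 3-witness, and let $j$ be its last visit to $\mathcal X$. If $j=0$, keep all its edges. None has a head in $\mathcal X$, so the left side equals $P(\mathbf y\mid\mathbf x,\mathbf z)$, and we conclude as for Rule 1.

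If $j>0$, the exit of $j$ is a head, as in B.1. The backward descent from $j$ ends at a visit $l<j$ to some $z\in\mathcal Z$. Keep the edges of the subwalk from $l$ to $n$. The visits $l,\dots,j$ all have a head as exit, so by Lemma 2 their vertices are not visited later. The subwalk is open given $\mathcal Z\setminus\{z\}$. For suitable parameters, the regression of $v_n$ on $\mathcal Z$ therefore has a nonzero coefficient on $z$.

Under $do(\mathbf x)$, the edge between visits $j$ and $j+1$ is cut. This disconnects $z$ from $v_n$ and from the rest of $\mathcal Z$, so the corresponding coefficient on the left side is zero. ∎

### B.5 Proof of Theorem 3

It suffices to treat $i\in\{2,3\}$. The graph $\mathcal Q_i$ has at most four vertices per cluster and is built in linear time. We combine dynamic programming over subsets (Held and Karp, 1962) with determinants and exterior products. These tools were used for other graph problems by Bodlaender et al. (2015) and Brand et al. (2018).

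**Reduction to $2k+2$ states.** The states are $\mathsf{start}$, $\mathsf{end}$, and the pairs $(t,\mu)$, which stand for a visit to $t\in\mathcal T$ with entry $\mu$. Let $N=2k+2$ be their number.

Cutting a witness at its visits to tight variables divides it into *pieces*, each leading from one state to another. A piece has no interior tight vertex. A piece from $\mathsf{start}$ begins in $\mathcal X$ with a head as entry, and a piece to $\mathsf{end}$ finishes in $\mathcal Y$. These two kinds may have length zero. The collider condition at a visit $(t,\mu)$ is imposed on the piece that leaves it. Conversely, any chain of pieces from $\mathsf{start}$ to $\mathsf{end}$ forms a witness.

By transitivity, a witness respects $\prec$ if and only if each of its pieces does. A piece can fail to respect $\prec$ only if it joins two tight variables and is entirely directed, forwards or backwards.

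From each state, search $\mathcal Q_i$ while recording the current vertex, its entry, and whether the piece so far is directed forwards, backwards or neither. In total time $O((k+1)|\mathcal G^C|)$, this finds which of the three shapes occur between each two states.

For an order $\prec$, let $H_\prec$ be the $0/1$ matrix that records which states are joined by a piece respecting $\prec$. A witness respecting $\prec$ exists exactly when $\mathsf{end}$ is reachable from $\mathsf{start}$ in $H_\prec$. The row of $\mathsf{start}$ does not depend on $\prec$. The row of $(t,\mu)$ depends on $\prec$ only through the set of predecessors of $t$.

**A nonnegative determinant.** Let $M_\prec=(N+1)I-H_\prec$. The spectral radius of $H_\prec$ is at most $N$. Hence $\det M_\prec>0$ and
$$M_\prec^{-1}=\sum_{j\ge0}\frac{H_\prec^{\,j}}{(N+1)^{j+1}}.$$
Replace the row $\mathsf{end}$ of $M_\prec$ by the unit vector $e_{\mathsf{start}}$, and let $\Delta_\prec$ be the determinant of the result. By the cofactor formula,
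$$\Delta_\prec=\det M_\prec\cdot(M_\prec^{-1})_{\mathsf{start},\mathsf{end}}.$$
So $\Delta_\prec\ge0$, with strict inequality exactly when some witness respects $\prec$. A feasible witness therefore exists if and only if the sum of $\Delta_\prec$ over all feasible orders is positive.

**Summing over the orders.** Call $\mathcal S\subseteq\mathcal T$ *good* if no edge $A\to B$ as in Definition 4 has $B\subseteq\mathcal S$ and $A\cap\mathcal S=\emptyset$. An order is feasible exactly when all its initial segments are good.

Let $r_{\mathsf{start}}$ be the row $\mathsf{start}$ of $M_\prec$. Let $r_{t,\mu}(\mathcal S)$ be its row $(t,\mu)$ when the predecessors of $t$ form the set $\mathcal S$. In the exterior algebra of $\mathbb R^N$, put $\Phi(\emptyset)=r_{\mathsf{start}}\wedge e_{\mathsf{start}}$. Put $\Phi(\mathcal S)=0$ if $\mathcal S$ is not good, and otherwise
$$\Phi(\mathcal S)=\sum_{t\in\mathcal S}\Phi(\mathcal S\setminus t)\wedge r_{t,\mathrm{head}}(\mathcal S\setminus t)\wedge r_{t,\mathrm{tail}}(\mathcal S\setminus t).$$

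Expanding $\Phi(\mathcal T)$ gives one term for each feasible order. This term is the exterior product of the rows that define $\Delta_\prec$. Products of two vectors commute, so the pairs of rows can be put in a fixed order without changing signs. With the states listed in the corresponding order, the single coordinate of $\Phi(\mathcal T)$ is the required sum.

There are $2^k$ sets $\mathcal S$, and each $\Phi(\mathcal S)$ has at most $2^N=4^{k+1}$ coordinates. Each coordinate is a sum of at most $k!$ minors with integer entries bounded by $N+1$, so it has polynomially many bits in $k$. An exterior product with a vector takes $O(N2^N)$ arithmetic operations. The total time is $8^k(k+1)^{O(1)}$. ∎

### B.6 Proofs of Theorem 4 and Corollary 2

A feasible order $\prec$ for which $\mathsf{end}$ is reachable in $H_\prec$ certifies that a rule fails in some compatible graph. So the three problems are in coNP.

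For hardness, we use the layered encoding of 3-SAT by paths with forbidden pairs (Gabow et al., 1976; Kováč, 2011). What is new is the way acyclicity enforces the forbidden pairs with only two singletons.

**Construction.** Take a 3-CNF formula with $n\ge1$ Boolean variables and $m\ge1$ clauses. The clusters form layers $0,\dots,n+m+1$.

- Layer $0$ is a singleton $S=\{s\}$, and the last layer is a singleton $S'=\{s'\}$.
- For $1\le j\le n$, layer $j$ has two *assignment pairs* $B_\ell$, one for each literal $\ell$ of the $j$-th Boolean variable.
- For $1\le j\le m$, layer $n+j$ has a *clause pair* $C_{j,\ell}$ for each literal $\ell$ of clause $j$.

Draw an edge from every cluster of each layer to every cluster of the next. Then add all edges
$$B_\ell\to S,\qquad S'\to C_{j,\ell},\qquad C_{j,\ell}\to B_{\neg\ell}.$$
This is a C-DAG by Lemma 1: put one variable of each pair before $s$ and $s'$, and the other after them.

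**Lemma 3.** Some compatible graph has a directed path from $s$ to $s'$ if and only if the formula is satisfiable.

*Proof.* Suppose that such a path exists, and let $<$ be a topological order of the graph. No edge raises the layer by more than one. So the path meets every layer, and its first vertices $p_j$ in the successive layers satisfy
$$s<p_1<\dots<p_{n+m}<s'.$$

For $j\le n$, let $B_\ell$ contain $p_j$, and declare $\ell$ true. Applying (1) to $B_\ell\to S$ gives $\min B_\ell<s$. Hence $p_j=\max B_\ell$.

Now let $C_{j,\ell}$ contain $p_{n+j}$. Applying (1) to $S'\to C_{j,\ell}$ gives $s'<\max C_{j,\ell}$. Hence $p_{n+j}=\min C_{j,\ell}$. If $\neg\ell$ had been declared true, we would have $\max B_{\neg\ell}<\min C_{j,\ell}$. This contradicts (1) for $C_{j,\ell}\to B_{\neg\ell}$. So $\ell$ is true, and every clause is satisfied.

Conversely, take a satisfying assignment. Choose the assignment pairs of the true literals, and for each clause choose the clause pair of one true literal. Order the variables in three zones.

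- The middle consists of $s$, then one variable of each chosen pair in layer order, then $s'$.
- The front holds one unplaced variable of each assignment pair and of each unchosen clause pair.
- The back holds the rest.

No cluster lies wholly in the front or wholly in the back. An edge therefore satisfies (1) if its origin meets the front or its target meets the back. Every other edge goes from $S$, $S'$ or a chosen clause pair to $S$, $S'$ or a chosen assignment pair. It is not of the form $C_{j,\ell}\to B_{\neg\ell}$, since $\ell$ and $\neg\ell$ are not both true. So it goes from $S$ to layer $1$, or from layer $n+m$ to $S'$, and it satisfies (1).

Thus $\mathcal G_<$ is compatible, and its middle zone forms a directed path from $s$ to $s'$. ∎

**Rule 3.** Take $\mathcal X=S$, $\mathcal Y=S'$ and $\mathcal Z=\mathcal W=\emptyset$. A 3-witness is a directed walk from $s$ to $s'$. So R3 holds in every compatible graph if and only if the formula is unsatisfiable.

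**Rules 1 and 2.** Add three pairs $X,U,Y$ with the edges $X\leftarrow U\to S\leftarrow Y$. Take $\mathcal X=X$, $\mathcal Y=Y$, $\mathcal Z=S'$ and $\mathcal W=\emptyset$. There is no 3-witness, because $X$ has no children. By Proposition 1, R1 and R2 therefore fail in the same graphs.

A 2-witness must enter $s$ from $U$, through a head. It then descends inside the original clusters until it meets a collider, which can only be $s'$. So $s$ is an ancestor of $s'$, and the formula is satisfiable.

Conversely, suppose that the formula is satisfiable. Extend the order of Lemma 3 by putting $U$ and $Y$ first and $X$ last. Then $\mathcal G_<$ is compatible and, for $x\in X$, $u\in U$ and $y\in Y$, it contains the 2-witness
$$x\leftarrow u\to s\to\dots\to s'\leftarrow\dots\leftarrow s\leftarrow y.$$

**The exponential lower bound.** In these instances, $k$ and $|\mathcal G^C|$ are $O(n+m)$. An algorithm with running time $2^{o(k)}|\mathcal G^C|^{O(1)}$ would solve 3-SAT in time $2^{o(n+m)}$. By the sparsification lemma, this contradicts the Exponential Time Hypothesis (Impagliazzo et al., 2001). Theorem 4 follows. ∎

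**Proof of Corollary 2.** In the first construction, add $S\leftrightarrow B_\ell$ for both pairs of layer $1$. Lemma 3 is unaffected.

If the formula is unsatisfiable, then $P(s'\mid do(s))=P(s')$ in every compatible SCM. If it is satisfiable, the graph $\mathcal G_<$ of Lemma 3 contains $s\to b$ and $s\leftrightarrow b$ for some ancestor $b$ of $s'$. The sets $\{s,b\}$ and $\{b\}$ then form a hedge for $P(s'\mid do(s))$. An effect with a hedge is not identifiable even when the diagram is known (Shpitser and Pearl, 2006).

Identifiability is therefore coNP-hard. A proof system as in the statement would place it in NP, and so would give $\mathrm{NP}=\mathrm{coNP}$. ∎
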